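# A Short Proof of Average-Consensus Over Jointly Connected Balanced Digraphs With Stochastic Communication Noises

Claude

*Autonomous unpublished manuscript*

***Abstract*—Li and Zhang proved that a decreasing-gain protocol achieves mean square and almost sure average-consensus over noisy time-varying networks. We give a short proof of their theorem. The digraphs are deterministic and balanced, with bounded weights and with algebraic connectivity uniformly positive over time blocks of a fixed length. The noises are martingale differences with bounded second moments. The gains are nonincreasing and square summable but not summable. The proof rests on a pathwise inequality that bounds the present consensus error by the dissipation and the noise energy of the preceding steps. It uses no transition matrix and no recursion over blocks, and its only probabilistic tool is Doob's convergence theorem. Two of the original hypotheses, on successive gain ratios and on conditional noise moments, are not needed. The same estimates give mean square weak consensus when square summability is weakened to convergence of the gains to zero. The necessary and sufficient condition for fixed topologies is also reproved.**

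***Index Terms*—Average-consensus, balanced digraphs, communication noises, martingales, stochastic approximation.**

## I. Introduction

Agents that repeatedly move toward the states of their neighbors can compute the mean of their initial states without a coordinator. Olfati-Saber and Murray [2] showed that balanced, strongly connected digraphs achieve this when communication is exact. With noisy links, a constant gain lets the errors accumulate without bound, and Huang and Manton [3] therefore used the decreasing gains of stochastic approximation.

Li and Zhang [1] proved the basic result for such protocols on time-varying balanced networks. Under uniform joint connectivity and suitable conditions on gains and noises, all states converge, in mean square and almost surely, to one unbiased estimate of the initial mean. Their proof expands the transition matrix over a time block, bounds the higher-order terms and the propagated noise, solves a block recursion, and interpolates between blocks. For almost sure convergence, the connectivity condition is transferred to shifted blocks and the block estimate is repeated for each shift.

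Noisy time-varying networks were also treated by Touri and Nedić [4] and by Huang *et al.* [5]. Huang [6] obtained mean square consensus without balance by developing an ergodic theory for backward products of degenerating stochastic matrices. Chen *et al.* [7] allowed growing connectivity intervals and found mean square rates for designed gains, starting from a contraction lemma for matrix products. Li and Wang [8] extended the block expansion of [1] to random graphs and multiplicative noises. These works cover models that we do not consider. When specialized to the setting of [1], the arguments of [6]–[8] still require an analysis of matrix products.

In this paper we prove the theorem of [1] without that analysis. The argument has three parts.

i) The Lyapunov inequality for a single step shows that the dissipation and the noise energy have finite expected sums.

ii) The same two quantities bound the square of each step of the state. Hence the present state is close to the states on which the recent graphs acted, and joint connectivity bounds the present consensus error $V(t)$.

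iii) Summation gives $\sum_t a(t)E[V(t)]<\infty$, where $a(t)$ is the gain. Both kinds of convergence then follow as for a fixed graph.

The whole cost of time variation is step ii), which is Lemma 4.1 below. The proof needs neither the bound on $a(t)/a(t+1)$ nor the conditional moment bound assumed in [1]. It also extends to time-varying graphs the pathwise rate that [1] gives for fixed ones.

The ingredients have precedents. The function $V$, the martingale treatment of the state average, and the derivation of the rate from summability are taken from [1]. Expressing the loss of $V$ through squared differences between agents is the method of [2], [9], [10]. The compensation in Lemma 2.2 is that of Robbins and Siegmund [11]. Step ii) is a noisy, discrete-time relative of the invariance of observability under output injection [12, Ch. 2], and of the treatment of intermittently applied projections in [13]. Anderson *et al.* [14] applied observability theory to noise-free continuous-time consensus. Our contribution is the backward-looking pathwise form of this comparison and the short proof it yields.

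Section II describes the model and proves the estimates that need no connectivity. Section III treats fixed topologies, and Section IV proves the main theorem. Section V gives two examples, and Section VI concludes. The proof of the main theorem consists of Lemmas 2.1, 2.2 and 4.1 and one summation.

Throughout, $\mathbf 1$ is the all-ones vector in $\mathbb R^N$, $I$ is the identity matrix, and $J=\mathbf 1\mathbf 1^T/N$. The Euclidean norm and its operator norm are written $\|\cdot\|$. The second smallest eigenvalue of a symmetric matrix is written $\lambda_2(\cdot)$.

## II. Problem Formulation

### A. Preliminaries

A weighted digraph $\mathcal G$ on the nodes $1,\dots,N$, $N\ge2$, is given by a nonnegative matrix $\mathcal A=[a_{ij}]$. The pair $(j,i)$ is an edge when $a_{ij}>0$. The Laplacian $L$ acts by $(Lx)_i=\sum_j a_{ij}(x_i-x_j)$, and we put $\widehat L=(L+L^T)/2$.

The digraph is *balanced* if $\sum_j a_{ij}=\sum_j a_{ji}$ for every $i$, or equivalently if $\mathbf 1^TL=0$. In that case $\sum_{i,j}a_{ij}(x_i^2-x_j^2)=0$, and therefore

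$$x^TLx=x^T\widehat Lx=\frac12\sum_{i,j}a_{ij}(x_i-x_j)^2\ \ge\ 0. \tag{1}$$

Since $\widehat L\mathbf 1=0$, the spectral theorem gives

$$x^TLx\ge\lambda_2(\widehat L)\,\|(I-J)x\|^2. \tag{2}$$

A digraph *contains a spanning tree* if all nodes can be reached from some one node along directed paths. For a balanced digraph with this property, (1) vanishes only on multiples of $\mathbf 1$, so $\lambda_2(\widehat L)>0$.

We use Doob's theorem in its two standard forms [15, Chs. 11, 12]. A supermartingale bounded in $L^1$ converges almost surely (a.s.) to a finite limit. A martingale bounded in $L^2$ converges a.s. and in mean square.

### B. Consensus Protocol

Let $\mathcal G(t)$, $t\ge0$, be deterministic digraphs with weight matrices $\mathcal A(t)=[a_{ij}(t)]$ and Laplacians $L_t$. Agent $i$ receives $x_j(t)+w_{ji}(t)$ from its neighbor $j$ and updates its state by

$$x_i(t+1)=x_i(t)+a(t)\sum_j a_{ij}(t)\big(x_j(t)+w_{ji}(t)-x_i(t)\big). \tag{3}$$

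The gains $a(t)>0$ and the initial states are deterministic. With $X(t)=[x_1(t),\dots,x_N(t)]^T$, this reads

$$X(t+1)=X(t)-a(t)L_tX(t)+\eta(t),\qquad \eta_i(t)=a(t)\sum_j a_{ij}(t)w_{ji}(t). \tag{4}$$

Let $W(t)\in\mathbb R^{N^2}$ collect the noises $w_{ji}(t)$. Let $\mathcal F_t$ be generated by $W(0),\dots,W(t-1)$, with $\mathcal F_0$ trivial. We write $W\in\mathcal S$ if

$$E[W(t)\mid\mathcal F_t]=0\ \text{ for all } t,\qquad \sup_t E\|W(t)\|^2<\infty .$$

This is the largest noise class in [1]. For $W\in\mathcal S$, the state $X(t)$ is $\mathcal F_t$-measurable and square integrable. Define

$$\bar x(t)=\frac1N\mathbf 1^TX(t),\qquad \delta(t)=(I-J)X(t),\qquad V(t)=\|\delta(t)\|^2,\qquad v(t)=E[V(t)].$$

*Definition 2.1:* Protocol (3) achieves *mean square average-consensus* if, for every $X(0)$, all $x_i(t)$ converge in mean square to one random variable $x^*$ with $E(x^*)=\bar x(0)$ and $Var(x^*)<\infty$. It achieves *mean square and almost sure average-consensus* if also $x_i(t)\to x^*$ a.s. for all $i$.

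The results below draw on the following conditions.

**A1)** Every $\mathcal G(t)$ is balanced, and $\sup_t\|\mathcal A(t)\|<\infty$.

**A2)** There are an integer $h\ge1$ and $\lambda>0$ such that $\lambda_2\big(\sum_{s=mh}^{(m+1)h-1}\widehat L_s\big)\ge\lambda$ for all $m\ge0$.

**A3)** $\sum_t a(t)=\infty$ and $\sum_t a^2(t)<\infty$.

**A3a)** $\sum_t a(t)=\infty$ and $a(t)\to0$.

**A4)** $a(t+1)\le a(t)$ for all $t$.

Conditions A1) and A2) are exactly the graph hypotheses of [1, Theorems 4.1–4.3]. Our A4) is only the first half of the condition of that name in [1], which also requires $\limsup_t a(t)/a(t+1)<\infty$.

### C. One-Step Estimates

In this subsection we assume A1), $a(t)\to0$ and $W\in\mathcal S$. Put $d=\sup_{t,i}\sum_j a_{ij}(t)$, and fix $t_0$ such that $2d\,a(t)\le1$ for $t\ge t_0$. With $\sigma=d^2\sup_tE\|W(t)\|^2$, the Cauchy inequality gives $E\|\eta(t)\|^2\le\sigma a^2(t)$. Define

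$$Q_t(x)=a(t)\,x^TL_tx,\qquad r(t)=Q_t(X(t))+\|\eta(t)\|^2 .$$

By (1), $Q_t$ is a nonnegative quadratic form. The quantity $r(t)$ is the dissipation plus the noise energy at step $t$.

*Lemma 2.1:* For $t\ge t_0$ and $x\in\mathbb R^N$,

$$\|a(t)L_tx\|^2\le Q_t(x)\le\|x\|^2, \tag{5}$$

$$E\big[V(t+1)-\|\eta(t)\|^2\mid\mathcal F_t\big]\le V(t)-Q_t(X(t)), \tag{6}$$

$$E[r(t)]\le v(t)-v(t+1)+2\sigma a^2(t). \tag{7}$$

*Proof:* The Cauchy inequality in each row and (1) give

$$\|L_tx\|^2\le d\sum_{i,j}a_{ij}(t)(x_i-x_j)^2=2d\,x^TL_tx .$$

This proves the left half of (5). The right half follows from $Q_t(x)\le\|x\|\,\|a(t)L_tx\|\le\|x\|\,Q_t(x)^{1/2}$.

Since $JL_t=L_tJ=0$, we have $Q_t(\delta(t))=Q_t(X(t))$ and

$$\delta(t+1)=\big[\delta(t)-a(t)L_t\delta(t)\big]+(I-J)\eta(t).$$

The bracket is $\mathcal F_t$-measurable. By (5), its squared norm is at most $V(t)-2Q_t(X(t))+Q_t(X(t))$. The last term has conditional mean zero and norm at most $\|\eta(t)\|$. This proves (6), and taking expectations gives (7). □

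*Lemma 2.2:* Assume A1), A3) and $W\in\mathcal S$. Then $\sum_tE[r(t)]<\infty$. Suppose further that, for every $X(0)$,

$$\sum_t a(t)v(t)<\infty. \tag{8}$$

Then (3) achieves mean square and almost sure average-consensus, with

$$Var(x^*)=\frac1{N^2}\sum_{t=0}^\infty a^2(t)\,E\Big[\Big(\sum_{i,j}a_{ij}(t)w_{ji}(t)\Big)^2\Big]. \tag{9}$$

*Proof:* The first claim follows by summing (7).

By (6), $Z(t)=V(t)-\sum_{s<t}\|\eta(s)\|^2$ is a supermartingale for $t\ge t_0$. It is bounded below by the integrable variable $-\sum_s\|\eta(s)\|^2$, so it is bounded in $L^1$. Thus $Z(t)$ converges a.s., and the monotone sequence $E[Z(t)]$ converges. Consequently $V(t)$ converges a.s. and $v(t)$ converges. By (8), $\sum_ta(t)V(t)<\infty$ a.s. as well. Since $\sum_t a(t)=\infty$, both limits are zero.

By balance, $\bar x(t)=\bar x(0)+N^{-1}\sum_{s<t}\mathbf 1^T\eta(s)$. This martingale is bounded in $L^2$, so it converges a.s. and in mean square to some $x^*$ with mean $\bar x(0)$. Orthogonality of its increments gives (9). Finally, $|x_i(t)-\bar x(t)|^2\le V(t)$ for every $i$. □

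## III. Fixed Topology Case

For a constant graph, (8) is immediate. This gives the characterization in [1, Theorems 3.3, 3.4 and 3.6], with almost sure convergence for the whole class $\mathcal S$.

*Theorem 3.1:* Let $\mathcal G(t)\equiv\mathcal G$. The following statements are equivalent.

i) $\mathcal G$ is balanced and contains a spanning tree, and A3) holds.

ii) Protocol (3) achieves mean square and almost sure average-consensus for every $W\in\mathcal S$.

iii) Protocol (3) achieves mean square average-consensus for every $W\in\mathcal S$.

When they hold, $Var(x^*)$ is given by (9).

*Proof:* Under i), we have $\lambda_2(\widehat L)>0$, and (2) gives

$$\lambda_2(\widehat L)\,a(t)V(t)\le r(t). \tag{10}$$

Hence Lemma 2.2 yields ii) and (9). Clearly ii) implies iii). The implication from iii) to i), which is not used elsewhere, is proved in the Appendix. □

## IV. Time-Varying Topology Case

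We now come to the main theorem. It contains [1, Theorems 4.2 and 4.3].

*Theorem 4.1:* Assume A1), A2), A3) and A4). For every $W\in\mathcal S$, protocol (3) achieves mean square and almost sure average-consensus, and $Var(x^*)$ is given by (9). Moreover,

$$\frac1n\sum_{t=0}^n\|\delta(t)\|=o\Big(\frac1{\sqrt{n\,a(n)}}\Big)\quad\text{a.s.} \tag{11}$$

Each $\mathcal G(t)$ may now be disconnected, in which case (10) says nothing. The next lemma shows that (10) survives if $r(t)$ is replaced by a sum over the recent past.

*Lemma 4.1:* Assume A1), A2), A4) and $a(t)\to0$, and put $H=2h$. On every sample path,

$$\lambda\,a(t)V(t)\le 6H^2\sum_{s=t-H}^{t-1}r(s),\qquad t\ge t_0+H. \tag{12}$$

*Proof:* Let $s$ and $k$ range over the window $\{t-H,\dots,t-1\}$, and put $R=\sum_s r(s)$. By (4) and the left half of (5), $\|X(k+1)-X(k)\|^2\le2r(k)$. The Cauchy inequality then gives

$$\|X(t)-X(s)\|^2\le2HR .$$

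The window contains a complete block $\{mh,\dots,(m+1)h-1\}$, and $a(s)\ge a(t)$ throughout the window. Apply (2) to the sum of the Laplacians in that block. The other terms of the window are nonnegative, so

$$\lambda\,a(t)V(t)\le\sum_sQ_s(X(t)).$$

By the right half of (5),

$$Q_s(X(t))\le2Q_s(X(s))+2Q_s\big(X(t)-X(s)\big)\le 2r(s)+4HR .$$

The sum over $s$ is therefore at most $(2+4H^2)R\le6H^2R$. □

*Proof of Theorem 4.1:* Each time index lies in at most $H$ windows. Hence (12) and the first claim of Lemma 2.2 give

$$\lambda\sum_{t\ge t_0+H}a(t)v(t)\le6H^3\sum_{s\ge t_0}E[r(s)]<\infty .$$

This is (8), so Lemma 2.2 gives both kinds of convergence and (9).

For the rate, (8) implies $\sum_ta(t)V(t)<\infty$ a.s. For $t\le n$ we have $a(n)V(t)\le a(t)V(t)$, and $a(n)\to0$. Dominated convergence for series gives $a(n)\sum_{t\le n}V(t)\to0$ a.s., and (11) follows by the Cauchy inequality. □

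*Remark 1:* The direction of the window matters. Looking backward, the gain $a(t)$ on the left of (12) is no larger than any gain in the window, so no bound on gain ratios is required. Also, (12) holds at every large $t$, so there are no subsequences to join together.

*Remark 2:* Mean square convergence gives $\max_iE[(x_i(t)-\bar x(0))^2]\to Var(x^*)$. Thus (9) is the limiting mean square error of the worst agent.

Lemma 4.1 also gives [1, Theorem 4.1], in which the gains need not be square summable.

*Theorem 4.2:* Assume A1), A2), A3a) and A4). For every $W\in\mathcal S$ and every $X(0)$, protocol (3) achieves mean square weak consensus, that is, $E[V(t)]\to0$.

*Proof:* Put $c=\lambda/(6H^2)$, $K=2\sigma H$ and $u(t)=v(t)+Ka^2(t)$. For $t\ge t_0+H$, (12), (7) and A4) give $c\,a(t)v(t)\le u(t-H)-v(t)$. Equivalently,

$$u(t-H)\ge u(t)+c\,a(t)\big[u(t)-\epsilon_t\big],\qquad \epsilon_t=Ka^2(t)+Ka(t)/c\to0 . \tag{13}$$

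Fix $\epsilon>0$, and choose $n\ge t_0+H$ such that $\epsilon_t\le\epsilon$ for $t\ge n$. If $t\ge n$ and $u(t)\ge2\epsilon$, then (13) gives $u(t-H)\ge u(t)+c\epsilon\,a(t)\ge2\epsilon$. Repeat this step until the index falls below $n$. Using A4) once more, we obtain

$$\max_{n-H\le k<n}u(k)\ \ge\ c\epsilon\sum_{j\ge0:\ t-jH\ge n}a(t-jH)\ \ge\ \frac{c\epsilon}H\sum_{s=n+H}^{t}a(s).$$

The left side does not depend on $t$, while the right side tends to infinity with $t$. Hence $v(t)\le u(t)<2\epsilon$ for all large $t$. □

The case of finitely many graphs [1, Corollaries 4.1 and 4.2] follows at once.

*Corollary 4.1:* Let $\mathcal G(t)$ take values in a finite set of balanced weighted digraphs. Suppose that, for some $h\ge1$ and all $m\ge0$, the union of $\mathcal G(mh),\dots,\mathcal G((m+1)h-1)$ contains a spanning tree. Under A3) and A4), the conclusions of Theorem 4.1 hold for every $W\in\mathcal S$.

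*Proof:* A1) is clear. Only finitely many block sums occur in A2), and each has $\lambda_2>0$. □

## V. Examples

Both examples have $N=3$. At odd times, agents 1 and 2 exchange states with unit weights. At even times, agents 2 and 3 do so. Then A1) and A2) hold with $h=2$ and $\lambda=1$.

*Example 1:* Let the gain sequence list the value $1/k!$ exactly $k!$ times, for $k=2,3,\dots$ in turn. Then $\sum_t a(t)=\infty$, $\sum_ta^2(t)=e-2$, and A4) holds, but $a(t)/a(t+1)$ is unbounded.

Let the $g_{ji}(t)$ be independent standard Gaussian variables, and set

$$w_{ji}(2k)=g_{ji}(2k),\qquad w_{ji}(2k+1)=g_{ji}(2k)\,g_{ji}(2k+1).$$

Then $W\in\mathcal S$, but $E[w_{ji}^2(2k+1)\mid\mathcal F_{2k+1}]=g_{ji}^2(2k)$ is a.s. unbounded in $k$. Both of the additional hypotheses of [1, Theorem 4.3] thus fail. Theorem 4.1 still applies, and (9) gives $Var(x^*)=2(e-2)/9$.

*Example 2:* Condition A4) cannot simply be deleted from Theorem 4.1. Take $a(t)=1/(t+2)$ for even $t$ and $a(t)=4^{-t}$ for odd $t$, so that A3) holds. Let $W=0$ and $X(0)=[1,0,0]^T$. All states remain in $[0,1]$, so agent 1 moves by at most $\sum_{t\text{ odd}}4^{-t}=4/15$ in total. It therefore cannot approach the average $1/3$.

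## VI. Conclusion

For balanced, uniformly jointly connected networks with bounded weights and gains decreasing to zero, the gain-weighted consensus error is eventually bounded on every sample path by the recent dissipation and noise energy. This single inequality reduces the time-varying theorem of Li and Zhang to the argument for a fixed graph, and it removes two of their hypotheses. The proof uses balance at every instant. Whether a similar inequality can shorten the analysis of unbalanced networks [6] or conditionally balanced random networks [8] is left open.

## Appendix: Necessity in Theorem 3.1

Assume iii). We test the protocol with three noises in $\mathcal S$. The first two tests follow [1].

*Step 1: The graph conditions.* Take $W=0$. The states are deterministic, so $x^*=\bar x(0)$ and $X(t)\to JX(0)$ for every $X(0)$. Now $X(t)=p_t(L)X(0)$ for a polynomial $p_t$ with $p_t(0)=1$, so $p_t(L)\to J$. Hence $J$ commutes with $L$. This gives $JL=LJ=0$, so $\mathcal G$ is balanced.

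Let $U$ consist of node 1 and all nodes reachable from it. No edge leaves $U$. By balance, the total weight entering $U$ equals the total weight leaving it, so no edge enters $U$ either. The indicator vector $z$ of $U$ thus satisfies $Lz=0$, and $z=p_t(L)z\to Jz$. Therefore $z=\mathbf 1$, and $\mathcal G$ contains a spanning tree. In particular, we may fix an edge $(j,i)$.

*Step 2: Square summability.* Let $w_{ji}(t)$, $t\ge0$, be independent fair signs, and let all other noises vanish. Then

$$Var(\bar x(n))=\frac{a_{ij}^2}{N^2}\sum_{t<n}a^2(t).$$

Since $\bar x(n)$ converges in mean square, $\sum_ta^2(t)<\infty$.

*Step 3: Divergence.* Suppose that $\sum_ta(t)<\infty$, and choose $n$ with $\|L\|\sum_{t>n}a(t)\le1/2$. Let $X(0)=0$, let $w_{ji}(n)$ be a fair sign, and let all other noises at all times vanish. Then $\|\delta(n+1)\|=a(n)a_{ij}\sqrt{1-1/N}>0$. For $t>n$ we have $\delta(t+1)=(I-a(t)L)\delta(t)$, and so

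$$\|\delta(t+1)\|\ge\|\delta(n+1)\|\prod_{s=n+1}^{t}\big(1-a(s)\|L\|\big)\ge\frac12\|\delta(n+1)\| .$$

This contradicts $v(t)\le E\|X(t)-x^*\mathbf 1\|^2\to0$. Hence A3) holds. □
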